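# Normalized SVGD with the Laplace Kernel Tracks the Langevin Flow with Polynomially Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized Stein Variational Gradient Descent (NSVGD), introduced by Xu, Korba and Slepčev, is a deterministic sampler that divides the SVGD kernel by a density estimate of the particles. We analyze it with finitely many particles and finitely many iterations. We consider the Laplace kernel on $\mathbb R^d$, $d\ge2$, and smooth targets whose potential has a bounded Hessian and is strongly convex at large distances, so that several modes are allowed. We take $n$ particles, bandwidth $h=n^{-1/(2d+4)}$, step size $h^6$, and an i.i.d. initialization from any bounded, compactly supported density. For large $n$, with probability at least $1-e^{-n}$, the iterate at every time $t$ is within 1-Wasserstein distance $O(e^{-\lambda t}+(1+t)h\log n)$ of the target, where $\lambda$ is the contraction rate of the Langevin diffusion. A polynomially small error is therefore reached in logarithmic time, by a single iterate and without noise. The bound follows from a stronger statement: the particles follow the solution of the Fokker–Planck equation. We also show that, for $d\ge5$, SVGD with the same parameters can need polynomial time from initializations where NSVGD needs logarithmic time.

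## 1. Introduction

Sampling from a distribution $\pi\propto e^{-U}$, given only its score $s=-\nabla U$, is a basic task in Bayesian computation. The Langevin diffusion solves it with noise, and for a large class of targets its law approaches $\pi$ exponentially fast. Stein Variational Gradient Descent (SVGD) (Liu & Wang, 2016) replaces the noise by a repulsion between $n$ particles. Its guarantees are much weaker. For general targets, the known polynomial rates concern averages over polynomially long time intervals, rather than the configuration that the algorithm returns.

Xu et al. (2022) pointed out one cause of slowness: the SVGD velocity is proportional to the local density of particles. They corrected this by normalizing the kernel, and found that the resulting algorithm, NSVGD, converges quickly when used with the Laplace kernel. Their evidence was numerical. They closed their paper by asking for quantization bounds that hold for finite particle systems after a finite number of iterations.

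We prove such a bound for NSVGD with the Laplace kernel and a fixed bandwidth $h$. Let $d\ge2$, and let $U$ be smooth, with bounded Hessian, and strongly convex at large distances. Suppose that $h$ is small, that $h^{-(2d+4)}\le n\le e^{1/h^2}$, and that the step size satisfies $\gamma\le h^6$. Then the empirical measure $\mu_l$ after $l$ iterations satisfies

$$W_1(\mu_l,\mu_0P_t)\le Ch\big(\alpha+(1+t)\log(1/h)\big),\qquad t=l\gamma,$$

where $P_t$ is the Langevin semigroup. For any $\alpha\ge0$, this holds for all $l$ and all initial configurations in the ball of radius $1/h$, apart from a set of $\pi^{\otimes n}$-measure at most $e^{-n\alpha}$. NSVGD thus inherits the exponential rate of the diffusion, up to this error. To our knowledge, this is the first last-iterate bound with logarithmic time and polynomial accuracy for a noiseless Stein particle method with non-Gaussian targets on $\mathbb R^d$.

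The proof rests on one quantity, a normalized Stein energy of the configuration, which plays two roles. First, the particles solve the Fokker–Planck equation up to an error of about $h$ times this energy. Second, the energy bounds from below the rate at which the algorithm expands $\pi^{\otimes n}$-volume. The total volume is finite, so the energy can stay large only on an exponentially small set of trajectories.

Section 2 recalls the Langevin flow and NSVGD, and Section 3 reviews earlier work. Section 4 proves two inequalities for smooth densities. Section 5 contains the results for particles. The technical proofs are in the appendices.

**Notations.** $B_r$ is the open centered ball of radius $r$, $\star$ denotes convolution, and $W_1$ is the 1-Wasserstein distance. We set $e(z)=z/|z|$ for $z\neq0$, $e(0)=0$, and $\Lambda=\log(1/h)$. Unless stated otherwise, constants, including those implied by $\lesssim$ and $O(\cdot)$, depend only on $d$, $U$ and the pair $(C_0,\lambda)$ in (1). For a smooth vector or matrix field $b$, we write $|b|_*=\max_{0\le j\le d}h^j\|\nabla^jb\|_\infty$. Throughout, $d\ge2$.

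## 2. Background

### 2.1. The Langevin Flow

**Assumption 1.** $U\in C^\infty(\mathbb R^d)$ has a bounded Hessian, and there are $\kappa>0$ and $R_0\ge0$ such that
$$(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge\kappa|x-y|^2\quad\text{whenever }|x-y|\ge R_0.$$

This covers finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. It implies $|s(x)|\lesssim1+|x|$ and $x\cdot s(x)\le-\frac\kappa2|x|^2+C$.

Let $P_t$ be the Markov semigroup generated by $\mathcal L=\Delta+s\cdot\nabla$. The curve $t\mapsto\mu P_t$ solves the Fokker–Planck equation with initial datum $\mu$. Under Assumption 1, Eberle (2016) shows that there are $C_0,\lambda>0$ such that

$$W_1(\mu P_t,\mu'P_t)\le C_0e^{-\lambda t}W_1(\mu,\mu')\tag{1}$$

for all probability measures $\mu,\mu'$ with a finite first moment. We fix any such pair $(C_0,\lambda)$.

### 2.2. Normalized SVGD

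Let $\eta(z)=c_dh^{-d}e^{-|z|/h}$ be the Laplace kernel, scaled to have integral one. For a probability measure $\mu$, define

$$\rho=\eta\star\mu,\qquad K_\mu(x,y)=\frac{\eta(x-y)}{\sqrt{\rho(x)\rho(y)}},\qquad g=-\frac{(\eta e)\star\mu}{h\rho},\qquad p=s-\frac g2.$$

Thus $g=\nabla\log\rho$, with the convention $\nabla\eta(0)=0$. The NSVGD velocity is

$$v_\mu(x)=\int K_\mu(x,y)\Big(p(y)+\frac{e(x-y)}h\Big)d\mu(y).\tag{2}$$

For a configuration $X=(x_1,\dots,x_n)$ with empirical measure $\mu$, one iteration is the map

$$\Phi(X)=\big(x_i+\gamma v_\mu(x_i)\big)_{i\le n}.$$

This is Algorithm 1 of Xu et al. (2022), with both of its bandwidths equal to $h$. It costs $O(dn^2)$ operations and $n$ score evaluations. We write $X_l=\Phi^l(X_0)$, and $\mu_l$ for the empirical measure of $X_l$.

## 3. Related Work

**SVGD with finitely many particles.** Shi & Mackey (2023) proved a rate $(\log\log n)^{-1/2}$ in kernel Stein discrepancy. Banerjee et al. (2025) improved it to $n^{-1/2}$ for time averages, and derived time-averaged Wasserstein rates $n^{-c/d}$; see also Liu et al. (2027). Their key observation is that the entropy production of the joint law of the particles is a Stein discrepancy, up to diagonal terms. Our volume argument is a pathwise version of this idea, for a kernel that depends on the particles. Teolis & de Hoop (2026a) extended the entropy method to Riesz kernels on the torus by capping the singular diagonal, again for time averages. We also cap the diagonal, and we smear the particles as in modulated energy arguments (Serfaty, 2020). Further averaged bounds are given by Balasubramanian et al. (2026) and, for regularized SVGD, by He et al. (2026).

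**Last iterates.** Bounds at a prescribed large time are available for Gaussian targets with bilinear kernels (Liu et al., 2023), and when Langevin noise is added (Banerjee & Kim, 2026). On compact manifolds, Teolis & de Hoop (2026b) obtain a negative power of $\log n$, uniformly in time, with a kernel built from the spectrum of $\mathcal L$.

**Mean-field convergence.** The Stein log-Sobolev inequality, which would give exponential convergence of the SVGD flow, fails for many regular kernels (Duncan et al., 2023). Carrillo et al. (2024b) prove it for target-weighted kernels with quadratic Fourier decay. Chizat et al. (2026) obtain local rates for Riesz kernels on the torus. As the bandwidth vanishes, SVGD leads to an equation with quadratic mobility (Carrillo et al., 2026), and not to the Fokker–Planck equation.

**Deterministic particles for diffusion.** Replacing Brownian motion by a regularized interaction goes back at least to Degond & Mustieles (1990). Oelschläger (1990) derived the porous medium equation in this way. For linear diffusion, blob methods are studied by Carrillo et al. (2019; 2024a) and Craig et al. (2025). The particle limits for linear diffusion that we know in this line of work rely on stability constants that are exponential in a power of $1/h$. Our proof uses no stability estimate for the particle system.

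## 4. The Normalized Stein Fisher Information

Let $\sigma=(d+1)/2$, and let $\|F\|_\beta=\|(1-h^2\Delta)^{\beta/2}F\|_{L^2}$. Convolution with $\eta$ is the Fourier multiplier $(1+h^2|\xi|^2)^{-\sigma}$. Hence $\|\eta\star F\|_\sigma=\|F\|_{-\sigma}$.

In this section, $\mu$ is a probability density in $C_c^\infty(\mathbb R^d)$. Put $u=\rho^{1/2}$, $a=\rho^{-1/2}$ and $T=s\mu-\nabla\mu$. Since $aT=p\,a\mu-\nabla(a\mu)$, formula (2) reads $v_\mu=a\,\eta\star(aT)$. The rate at which this velocity dissipates $\mathrm{KL}(\mu|\pi)$ is

$$D(\mu)=\|aT\|_{-\sigma}^2.$$

For $d\ge2$ we have $-\Delta\eta=\big(\frac{d-1}{h|z|}-h^{-2}\big)\eta$ in the sense of distributions. Integration by parts therefore gives

$$D(\mu)=\iint K_\mu(x,y)\Big(\frac{d-1}{h|x-y|}+G_\mu(x,y)\Big)d\mu(x)d\mu(y),\tag{3}$$

where
$$G_\mu(x,y)=p(x)\cdot p(y)+\frac{(p(x)-p(y))\cdot e(x-y)}h-\frac1{h^2}.$$

The constants in the next theorem do not depend on $\mu$. In particular, they require no upper or lower bound on its density.

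**Theorem 4.1.** *Suppose Assumption 1 holds and $0<h\le1$. For every probability density $\mu\in C_c^\infty(\mathbb R^d)$,*

$$\int\Big|\nabla\log\frac\rho\pi\Big|^2\rho\,dx\lesssim D(\mu)+h^2.\tag{4}$$

*Moreover, for every smooth vector field $b$ with $|b|_*+|\nabla b|_*<\infty$,*

$$\Big|\int b\cdot v_\mu\,d\mu-\int(s\cdot b+\nabla\cdot b)\,d\mu\Big|\lesssim h\sqrt{D(\mu)}\Big(|b|_*\sqrt{1+D(\mu)}+|\nabla b|_*\Big).\tag{5}$$

*Proof.* Write $D=D(\mu)$, and let $I$ be the left side of (4). Then $I$ is the squared $L^2$ norm of

$$a(s\rho-\nabla\rho)=a\,\eta\star T+a\big(s\rho-\eta\star(s\mu)\big).$$

By Lemma A.2, the first term has norm $O(\sqrt D)$. Since $s$ is Lipschitz, the Cauchy–Schwarz inequality bounds the second term pointwise by $C\big((|\cdot|^2\eta)\star\mu\big)^{1/2}$, whose norm is $O(h)$. This proves (4).

Next,
$$\frac\kappa2\int|x|^2\rho-C\le-\int(x\cdot s+d)\rho=-\int x\cdot(s\rho-\nabla\rho)\le\Big(I\int|x|^2\rho\Big)^{1/2}.$$
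Therefore $\int|x|^2d\mu\le\int|x|^2\rho\lesssim1+D$. By Lemma A.1,

$$\|as\mu\|^2_{-\sigma}=\iint K_\mu(x,y)\,s(x)\cdot s(y)\,d\mu(x)d\mu(y)\lesssim\int|s|^2d\mu\lesssim1+D.$$

It follows that $\|a\nabla\mu\|_{-\sigma}\lesssim\sqrt{1+D}$. Since $\nabla u=\frac12a\,\eta\star\nabla\mu$, Lemma A.2 gives

$$\|u\|_\sigma\lesssim1,\qquad\|\nabla u\|_\sigma\lesssim\sqrt{1+D},\qquad\|a(\mu-\rho)\|_{-\sigma}\lesssim h\sqrt{1+D}.\tag{6}$$

The difference in (5) equals $\int\big(\eta\star(ab\mu)-ub\big)\cdot aT\,dx$. Its absolute value is thus at most $\sqrt D\,\|\eta\star(ab\mu)-ub\|_\sigma$. Using $a\rho=u$, we split

$$\eta\star(ab\mu)-ub=\eta\star\big(ab(\mu-\rho)\big)+\big(\eta\star(ub)-ub\big).$$

Multiplication by $b$ has norm $O(|b|_*)$ for $\|\cdot\|_{\pm\sigma}$, by the Leibniz rule, interpolation and duality. By (6), the first term has $\|\cdot\|_\sigma$-norm $O(h|b|_*\sqrt{1+D})$. Since $1-(1+h^2|\xi|^2)^{-\sigma}\lesssim h|\xi|$, the second has norm at most

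$$Ch\|\nabla(ub)\|_\sigma\lesssim h\big(|b|_*\|\nabla u\|_\sigma+|\nabla b|_*\|u\|_\sigma\big).$$

Applying (6) once more proves (5). □

If $\pi$ satisfies a log-Sobolev inequality, (4) yields $\mathrm{KL}(\eta\star\mu|\pi)\lesssim D(\mu)+h^2$. This is a Stein log-Sobolev inequality, with a defect, for the density estimate. The kernel does not involve the target.

## 5. NSVGD Quantization in Finitely Many Steps

**Assumption 2.** The parameters satisfy
$$0<h\le h_0,\qquad h^{-(2d+4)}\le n\le\exp(h^{-2}),\qquad0<\gamma\le h^6,$$
where $h_0>0$ is a sufficiently small constant.

**Theorem 5.1.** *Suppose $d\ge2$ and Assumptions 1 and 2 hold. There is a measurable function $A:B_{1/h}^n\to[0,\infty]$ satisfying*

$$\pi^{\otimes n}(A>\alpha)\le e^{-n\alpha}\quad\text{for all }\alpha\ge0,\tag{7}$$

*such that, for every $X_0\in B_{1/h}^n$ and every $l\ge0$, with $t=l\gamma$,*

$$W_1(\mu_l,\mu_0P_t)\le Ch\big(A(X_0)+(1+t)\Lambda\big).\tag{8}$$

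*In particular, by (1),*

$$W_1(\mu_l,\pi)\le C_0e^{-\lambda t}W_1(\mu_0,\pi)+Ch\big(A(X_0)+(1+t)\Lambda\big).\tag{9}$$

*For $t\ge1$, the average error does not grow with the horizon:*

$$\frac1l\sum_{k=1}^lW_1(\mu_k,\mu_0P_{k\gamma})\le Ch\Big(\frac{A(X_0)}t+\Lambda\Big).\tag{10}$$

Exceptional configurations cannot be avoided. For instance, if $\pi$ is the standard Gaussian, particles placed on a line through the origin never leave it.

**Corollary 5.2.** *Suppose $d\ge2$ and Assumption 1 holds. Draw the initial particles independently from a compactly supported law $\nu$, and take $h=n^{-1/(2d+4)}$ and $\gamma=h^6$. If $\nu$ has a bounded density, then for $n$ large enough, with probability at least $1-e^{-n}$,*

$$W_1(\mu_l,\pi)\le C_\nu\Big(e^{-\lambda l\gamma}+(1+l\gamma)\frac{\log n}{n^{1/(2d+4)}}\Big)\quad\text{for all }l\ge0,$$

*where $C_\nu$ also depends on $\nu$. If only $\mathrm{KL}(\nu|\pi)<\infty$, the same bound holds for $\mathbb E\,W_1(\mu_l,\pi)$.*

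Choosing $l=\lceil\Lambda/(\lambda\gamma)\rceil$ gives an error of at most $C_\nu n^{-1/(2d+4)}(\log n)^2$ after $O(n^{3/(d+2)}\log n)$ iterations.

*Proof.* For large $n$, Assumption 2 holds and $\nu$ is supported in $B_{1/h}$. If $\nu$ has a bounded density, then $\nu\le e^m\pi$ for some $m\ge0$, and (7) gives $\nu^{\otimes n}(A>m+1)\le e^{-n}$.

For the second statement, extend $A$ by zero outside $B_{1/h}^n$. By (7), $\int e^{nA/2}d\pi^{\otimes n}\le2$. The Donsker–Varadhan inequality then gives $\mathbb EA\le2\,\mathrm{KL}(\nu|\pi)+2$. In both cases we conclude with (9). □

We now introduce the energy used to prove the theorem. Let $R=C_*/h$, where the constant $C_*\ge1$ is fixed in Appendix C. Let $\Omega$ be the open set of configurations of $n$ distinct points in $B_R$. Formula (3) is infinite for an empirical measure, so we cap its singularity. With $C_1\ge1$ from Lemma A.4, set

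$$\vartheta(r)=\min\{1/r,\;C_1h^{-3}\}.$$

For $X\in\Omega$ with empirical measure $\mu$, define

$$Q(X)=\iint K_\mu(x,y)\Big(\frac{d-1}h\vartheta(|x-y|)+G_\mu(x,y)\Big)d\mu(x)d\mu(y).$$

The next two propositions hold under the hypotheses of Theorem 5.1. They are proved in Appendices B and C.

**Proposition 5.3.** *There is a constant $C_2\ge1$ such that $\bar Q:=Q+C_2\Lambda\ge\Lambda$ on $\Omega$. For every $X\in\Omega$ and every $b$ as in Theorem 4.1,*

$$\Big|\int b\cdot v_\mu\,d\mu-\int(s\cdot b+\nabla\cdot b)\,d\mu\Big|\lesssim h\Big(|b|_*\,\bar Q(X)+|\nabla b|_*\sqrt{\bar Q(X)}\Big).$$

**Proposition 5.4.** *The map $\Phi$ is an injective local diffeomorphism from $\Omega$ into $B_R^n$. There is a constant $C_3$ such that, on $\Omega$,*

$$\mathcal J(X):=\det\nabla\Phi(X)\,\frac{\pi^{\otimes n}(\Phi(X))}{\pi^{\otimes n}(X)}\ge\exp\Big(n\gamma\big(\tfrac12\bar Q(X)-C_3\Lambda\big)\Big).$$

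*Proof of Theorem 5.1.* **Step 1: the total energy of a trajectory.** Let $\Omega_\infty$ be the set of $X_0\in\Omega$ whose iterates all lie in $\Omega$. Preimages of null sets under a local diffeomorphism are null, so $\Omega_\infty$ has full measure in $B_R^n$. We set $A=\infty$ off $\Omega_\infty$.

The map $\Phi^l$ is injective on $\Omega_\infty$. A change of variables gives

$$\int_{\Omega_\infty}\prod_{k<l}\mathcal J(X_k)\,d\pi^{\otimes n}(X_0)=\pi^{\otimes n}\big(\Phi^l(\Omega_\infty)\big)\le1.$$

Write $\bar Q_k=\bar Q(X_k)$ and $m=\lceil1/\gamma\rceil$. On $\Omega_\infty$, define

$$A(X_0)=\sup_{j\ge1}\Big(\gamma\sum_{k<jm}\big(\tfrac12\bar Q_k-C_3\Lambda\big)-j\Big)_+.$$

Proposition 5.4 and Markov's inequality give $\pi^{\otimes n}(A>\alpha)\le\sum_{j\ge1}e^{-n(\alpha+j)}\le e^{-n\alpha}$, which is (7). Since $\bar Q_k\ge0$, the choice $j=\lfloor t\rfloor+1$ yields

$$\gamma\sum_{k<l}\bar Q_k\lesssim A(X_0)+(1+t)\Lambda.\tag{11}$$

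**Step 2: test functions.** Fix $X_0\in\Omega_\infty$ and $f\in C_c^\infty(\mathbb R^d)$ with $\|\nabla f\|_\infty\le1$. Let $\zeta$ be a standard mollifier at scale $h$. For $r\in[0,t]$, put

$$\tau=t-r+h^2,\qquad F_r=\zeta\star P_\tau f.$$

Lemma A.3 gives

$$|\nabla F_r|_*\lesssim e^{-\lambda\tau},\qquad|\nabla^2F_r|_*\lesssim(\tau\wedge1)^{-1/2}e^{-\lambda\tau}.\tag{12}$$

Convolution commutes with $\Delta$, and $s$ is Lipschitz. Hence $\partial_rF_r=-\mathcal LF_r+O(he^{-\lambda\tau})$.

In time $h^2$, the diffusion started at $x\in B_R$ moves by $O(h+h^2|x|)=O(h)$ in expectation. So, on $B_R$, we have $F_t=f+O(h)$ and $F_0=P_tf+O(h)$.

**Step 3: duality.** Let $y_i(r)$ be the piecewise linear interpolation in time of particle $i$. Consider $r\in(k\gamma,(k+1)\gamma)$, and let $x_i$ and $v_i$ be the positions and velocities at iteration $k$. Then

$$\frac d{dr}\,\frac1n\sum_iF_r(y_i)=\frac1n\sum_i\big(v_i\cdot\nabla F_r-\mathcal LF_r\big)(y_i)+O(he^{-\lambda\tau}).$$

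By Lemma A.1, $|v_i|\lesssim1/h$. By (12), the function in parentheses has gradient $O(h^{-2}e^{-\lambda\tau})$ on $B_R$. Replacing $y_i$ by $x_i$ therefore costs $O(\gamma h^{-3}e^{-\lambda\tau})=O(he^{-\lambda\tau})$. We now apply Proposition 5.3 with $b=\nabla F_r$. Using (12) and Young's inequality, we obtain

$$\Big|\frac d{dr}\,\frac1n\sum_iF_r(y_i)\Big|\lesssim he^{-\lambda\tau}\Big(\bar Q_k+\frac1{\tau\wedge1}\Big).$$

Integrate over $r\in[0,t]$ and take the supremum over $f$. Kantorovich duality gives

$$W_1(\mu_l,\mu_0P_t)\lesssim h\Lambda+h\gamma\sum_{k<l}e^{-\lambda(l-k)\gamma}\,\bar Q_k.\tag{13}$$

Together with (11), this proves (8). For (10), average (13) over the iterations, use $\gamma\sum_{j\ge1}e^{-\lambda j\gamma}\le1/\lambda$, and apply (11) again. □

The normalization is needed for these results. By SVGD we mean the iteration (2) with $K_\mu(x,y)$ replaced by $\eta(x-y)$ and $p$ replaced by $s$.

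**Proposition 5.5.** *Suppose Assumptions 1 and 2 hold, and let $1\le r\le1/h$. Start SVGD from $n$ independent uniform points in $B_r$. There is a constant $c>0$ such that, with probability at least $1-e^{-1/h}$, no particle moves farther than $h$ from its initial position while $l\gamma\le ch^2r^d$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $h$. The expected number of particles in a cube is at most $m=nh^d/|B_r|\gtrsim h^{-4}$. Only $O(h^{-2d})$ cubes meet $B_r$. By the Chernoff bound, with the stated probability no cube contains more than $2m$ particles. On this event, $\rho\lesssim r^{-d}$ everywhere at time zero.

As long as every displacement is at most $h$, the function $\rho$ has increased by at most a constant factor, and $|s|\lesssim1/h$ at the particles. All speeds are then $O(r^{-d}/h)$. The claim follows by induction on $l$. □

For this initialization, $d\nu/d\pi\le e^{Cr^2}$, so $A\lesssim r^2$ with probability at least $1-e^{-n}$. Take $d\ge5$ and $r=h^{-9/20}$. By (9), NSVGD reaches error $O(h^{1/10})$ at time $O(\log(1/h))$. With the same parameters, SVGD still has an error of order $r$ at time $ch^{-1/4}$.

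## 6. Conclusion

Under Assumptions 1 and 2, and for $d\ge2$, NSVGD with the Laplace kernel is a quantitative deterministic discretization of the Langevin flow. It needs only polynomially many particles and iterations in the inverse accuracy.

Several questions remain open. Our bandwidth is fixed, and it is larger than the scale $n^{-1/(d+4)}$ of the adaptive rule of Xu et al. (2022). The loss comes from the volume of the ball in which we can confine the particles. Our accuracy is worse than the quantization scale $n^{-1/d}$, and it does not explain the faster-than-Monte-Carlo slopes observed at stationarity. The last-iterate bound deteriorates linearly in time, although the averaged bound does not. We have not tracked the dependence of the constants on $d$. Finally, the proof does not cover the Gaussian kernel, whose logarithm is not Lipschitz.

## A. Lemmas

**Lemma A.1.** *Let $\mu$ be any probability measure. Then $\log\rho$ is $1/h$-Lipschitz and $|g|\le1/h$. For every cube $\mathcal C$ of side $h$ and every $x\in\mathbb R^d$,*

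$$\int_{\mathcal C}\frac{d\mu}\rho\lesssim h^d,\qquad\int\frac{\eta(x-y)}{\rho(y)}d\mu(y)\lesssim1,\qquad\int K_\mu(x,y)\,d\mu(y)\lesssim1.$$

*Proof.* The first two claims follow from $\eta(z+w)\le\exp(|w|/h)\,\eta(z)$ and $|e(z)|\le1$. On $\mathcal C$ we have $\rho\gtrsim h^{-d}\mu(\mathcal C)$, which gives the first integral bound. Summing over a partition into cubes gives the second. The third follows from $2K_\mu(x,y)\le\eta(x-y)\big(1/\rho(x)+1/\rho(y)\big)$. □

**Lemma A.2.** *Let $\mu\in C_c^\infty(\mathbb R^d)$ be a probability density, and let $u=\rho^{1/2}$ and $a=\rho^{-1/2}$. For every $F\in C_c^\infty(\mathbb R^d)$, with constants depending only on $d$,*

$$\|u\|_\sigma\lesssim1,\qquad\|a\,\eta\star F\|_\sigma\lesssim\|aF\|_{-\sigma},\qquad\|a(F-\eta\star F)\|_{-\sigma}\lesssim h\|a\nabla F\|_{-\sigma}.$$

*Proof.* By scaling, we may take $h=1$. Fix $\chi\in C_c^\infty$ whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z^d$, sum to one. We use three standard facts.

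- Since $\sigma>d/2$, the space $H^\sigma$ is an algebra. By duality, its elements are also multipliers of $H^{-\sigma}$.
- If $\Theta\in C_c^\infty(\mathbb R)$ and $\Theta(0)=0$, then $w\mapsto\Theta(w)$ maps bounded subsets of $H^\sigma$ to bounded subsets (Bahouri et al., 2011, Section 2.8).
- For every real $\beta$, $\|w\|_\beta^2$ is comparable to $\sum_k\|\chi_kw\|_\beta^2$ (Triebel, 1992, Section 2.4.7).

Let $\psi\in C_c^\infty$ be any fixed cutoff, and write $\psi_k=\psi(\cdot-k)$. The kernel $\eta$ belongs to $H^\sigma$, and each of its derivatives is $O(e^{-|z|})$ for $|z|\ge1$. Hence $\|\psi_k\eta(\cdot-y)\|_\sigma\lesssim\eta(k-y)$. Integrating against $\mu$ gives $\|\psi_k\rho\|_\sigma\lesssim\rho(k)$.

On the support of $\psi_k$, the ratio $\rho/\rho(k)$ lies in a fixed compact interval of $(0,\infty)$. Choose $\Theta$ equal to $x^{\pm1/2}$ on this interval. Apply it to $\psi'_k\rho/\rho(k)$, where $\psi'$ is a cutoff equal to one on the support of $\psi$. The second fact gives

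$$\|\psi_k\rho^{\pm1/2}\|_\sigma\lesssim\rho(k)^{\pm1/2}.\tag{14}$$

In particular, $\|u\|_\sigma^2\lesssim\sum_k\rho(k)\lesssim\int\rho=1$.

Now let $\beta\in\{\sigma,-\sigma\}$. Let $\Gamma$ be a convolution kernel that is bounded from $H^{-\sigma}$ to $H^\beta$, and that is smooth for $|z|\ge1$, with derivatives of each order $O(e^{-3|z|/4})$ there. Take $\psi=1$ on the support of $\chi$. For $w$ supported in the support of $\chi_m$,

$$\|\psi_k\,\Gamma\star w\|_\beta\lesssim e^{-3|k-m|/4}\|w\|_{-\sigma}.$$

Indeed, for nearby $k,m$ this is the assumed boundedness. For distant $k,m$, the operator has the smooth kernel $\psi_k(x)\Gamma(x-y)\psi_m(y)$, whose derivatives have the stated size.

Apply this to $w=\chi_mF=(\psi_mu)(\chi_maF)$, and use (14) twice:

$$\|\chi_ka\,\Gamma\star(\chi_mF)\|_\beta\lesssim\sqrt{\frac{\rho(m)}{\rho(k)}}\,e^{-3|k-m|/4}\|\chi_maF\|_{-\sigma}\le e^{-|k-m|/4}\|\chi_maF\|_{-\sigma}.$$

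The last step uses that $\log\rho$ is 1-Lipschitz. Young's inequality on $\mathbb Z^d$ and the third fact now give

$$\|a\,\Gamma\star F\|_\beta\lesssim\|aF\|_{-\sigma}.\tag{15}$$

The second claim of the lemma is (15) with $\Gamma=\eta$ and $\beta=\sigma$. For the third claim, take

$$\Gamma(z)=\frac z{|\mathbb S^{d-1}|\,|z|^d}\int_{|y|>|z|}\eta(y)\,dy.$$

This field is integrable, so convolution with it is bounded on $H^{-\sigma}$. It has the required decay, and $\nabla\cdot\Gamma=\delta_0-\eta$. Thus $F-\eta\star F=\sum_j\Gamma_j\star\partial_jF$, and (15) applies with $\beta=-\sigma$. □

**Lemma A.3.** *Suppose Assumption 1 holds. For $f\in C_c^\infty(\mathbb R^d)$ with $\|\nabla f\|_\infty\le1$, and for $t>0$,*

$$\|\nabla P_tf\|_\infty\lesssim e^{-\lambda t},\qquad\|\nabla^2P_tf\|_\infty\lesssim(t\wedge1)^{-1/2}e^{-\lambda t}.$$

*Proof.* The first bound is (1) applied to Dirac masses. Since $\nabla^2U$ is bounded below, the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives $\|\nabla P_r\phi\|_\infty\lesssim r^{-1/2}\|\phi\|_\infty$ for $0<r\le1$.

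The bounded field $w_t=\nabla P_tf$ solves $\partial_tw=\mathcal Lw+(\nabla s)w$. With $t_0=(t-1)_+$, Itô's formula gives

$$w_t=P_{t-t_0}w_{t_0}+\int_{t_0}^tP_{t-r}\big((\nabla s)w_r\big)dr.$$

Applying the gradient estimate to each term proves the second bound. □

**Lemma A.4.** *There is $C_1\ge1$, depending only on $d$, with the following property. For small $h$, there is an even probability density $\varphi\in C_c^\infty(B_h)$ such that, if $Z,Z'$ are independent with law $\varphi$, then for every $x\in\mathbb R^d$,*

$$\mathbb E|Z|\lesssim h^3\Lambda,\qquad\mathbb E\frac1{|x+Z-Z'|}\le(1+Ch^2)\,\vartheta(|x|),\qquad\mathbb E\frac{|Z|+|Z'|}{|x+Z-Z'|}\lesssim h^3\Lambda\,\vartheta(|x|).$$

*Proof.* Let $\delta=h^3$. Let $q_t(z)\propto t(|z|^2+t^2)^{-(d+1)/2}$ be the Poisson kernel, so that $q_t\star q_{t'}=q_{t+t'}$. By homogeneity, $|x|^{-1}=c\int_0^\infty r^{d-2}q_r(x)\,dr$ for some $c>0$. Since $d\ge2$, for every $t\ge\delta$ we get

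$$\big(|\cdot|^{-1}\star q_t\big)(x)\le c\int_t^\infty r^{d-2}q_r(x)\,dr\le\min\{|x|^{-1},C_1/\delta\}=\vartheta(|x|).\tag{16}$$

Multiply $q_\delta$ by an even cutoff in $C_c^\infty(B_h;[0,1])$ that equals one on $B_{h/2}$, and normalize to obtain $\varphi$. The mass removed is $O(\delta/h)$, so $\varphi\le(1+Ch^2)q_\delta$. The second claim now follows from (16) with $t=2\delta$. The first follows from $|z|\varphi(z)\lesssim\delta(|z|+\delta)^{-d}\mathbf 1_{|z|\le h}$.

For the third claim, it suffices by symmetry to treat $|Z|$. Conditioning on $Z$ and using (16) gives the bound

$$C\int_{|z|\le h}\delta(|z|+\delta)^{-d}\,\vartheta(|x+z|)\,dz.$$

Where $|x+z|\ge|x|/2$, we have $\vartheta(|x+z|)\le2\vartheta(|x|)$, so this region contributes $O(\delta\Lambda\vartheta(|x|))$. Elsewhere $|z|\ge|x|/2$, and the contribution is at most $C\delta|x|^{d-1}(|x|+\delta)^{-d}\lesssim\delta\vartheta(|x|)$. □

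## B. Proof of Proposition 5.3

Fix $X\in\Omega$ with empirical measure $\mu$. Subscripts denote evaluation at particles, for example $p_i=p(x_i)$, $r_{ij}=|x_i-x_j|$ and $e_{ij}=e(x_i-x_j)$. Define

$$M_{ij}=\frac{\eta(x_i-x_j)}{n\rho_i},\qquad W_{ij}=\frac{K_\mu(x_i,x_j)}n=\sqrt{M_{ij}M_{ji}}.$$

The rows of $M$ sum to one. By Lemma A.1, all row and column sums of $M$ and $W$ are $O(1)$. Set

$$E=\frac1n\sum_{i,j}W_{ij}\,h\vartheta(r_{ij}),\qquad E_i=\sum_jM_{ij}\,h\vartheta(r_{ij}).$$

If $r_{ij}\le h$ then $M_{ij}\lesssim W_{ij}$, and otherwise $h\vartheta(r_{ij})\le1$. Hence $\frac1n\sum_iE_i\lesssim1+E$.

For any measure, $|p|\lesssim1/h$ and $|G|\lesssim h^{-2}$ on $B_{R+h}$. Thus $Q=(d-1)h^{-2}E+O(h^{-2})$, and so

$$1+E\lesssim1+h^2Q_+.\tag{17}$$

**Smearing the particles.** Let $\tilde\mu=\varphi\star\mu$, with $\varphi$ from Lemma A.4. A tilde marks quantities built from $\tilde\mu$. Integration against $\tilde\mu\otimes\tilde\mu$ amounts to averaging over $i,j$ and taking an expectation at

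$$x=x_i+Z,\qquad y=x_j+Z'.$$

Put $\omega=h^2\Lambda+(|Z|+|Z'|)/h$. Then $\omega\le3$ and $\mathbb E\omega\lesssim h^2\Lambda$. We claim that

$$
\begin{aligned}
K_{\tilde\mu}(x,y)&=nW_{ij}\big(1+O(\omega)\big),\\
|e(x-y)-e_{ij}|&\lesssim\omega\,h\vartheta(r_{ij}),\\
h|\tilde p(x)-p_i|&\lesssim\omega(1+E_i).
\end{aligned}\tag{18}
$$

Let $Z''$ be a third independent copy of $Z$, and let $\mathbb E''$ denote the expectation over $Z''$ alone. We have $\tilde\rho(x)=\mathbb E''\rho(x-Z'')$, and both $\log\rho$ and $\log\eta$ are $1/h$-Lipschitz. So $\tilde\rho(x)/\rho_i$ is bounded away from zero and equals $1+O(\omega)$. This gives the first line of (18).

The second line follows from

$$|e(z+w)-e(z)|\le2\min\{1,|w|/|z|\}\le2(|w|+h^3)\,\vartheta(|z|),$$

where the minimum is read as one when $z=0$.

For the third line, write

$$h\tilde g(x)=-\frac1{n\tilde\rho(x)}\sum_m\mathbb E''\big[(\eta e)(x-x_m-Z'')\big].$$

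The two preceding estimates show that the $m$-th term differs from $-M_{im}e_{im}$ by at most $C\omega M_{im}\big(1+h\vartheta(r_{im})\big)$. Summing over $m$, and using that $s$ is Lipschitz, completes the proof of (18).

**Comparing the energies.** By (18),

$$|G_{\tilde\mu}(x,y)-G_\mu(x_i,x_j)|\lesssim h^{-2}\omega\big(1+E_i+E_j+h\vartheta(r_{ij})\big).$$

The terms involving $G$ in $D(\tilde\mu)$ and in $Q$ therefore differ by $O(\Lambda(1+E))$. For the singular term in (3), the first line of (18) and Lemma A.4 give

$$\mathbb E\,\frac{K_{\tilde\mu}(x,y)}{|x-y|}\le(1+Ch^2\Lambda)\,nW_{ij}\,\vartheta(r_{ij}).$$

Summing over $i$ and $j$, we obtain

$$0\le D(\tilde\mu)\le Q+C\Lambda(1+E).\tag{19}$$

If $Q\le0$, then (17) and (19) imply $Q\ge-C\Lambda$. We can thus choose $C_2\ge1$ such that $\bar Q\ge\Lambda$ on $\Omega$. Since $Q_+\le\bar Q$, the same two inequalities give

$$1+D(\tilde\mu)+\Lambda(1+E)\lesssim\bar Q.\tag{20}$$

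**Comparing the velocities.** We have $|b(x)-b(x_i)|\le\omega|b|_*$. Inserting this and (18) into (2) yields

$$\Big|\int b\cdot v_{\tilde\mu}\,d\tilde\mu-\int b\cdot v_\mu\,d\mu\Big|\lesssim h\Lambda(1+E)\,|b|_*.$$

On $B_{R+h}$, the function $s\cdot b+\nabla\cdot b$ has gradient $O(h^{-2}|b|_*)$. Its integrals against $\mu$ and $\tilde\mu$ thus differ by $O(h\Lambda|b|_*)$. Applying (5) to $\tilde\mu$ and using (20) completes the proof. □

## C. Proof of Proposition 5.4

We keep the notation of Appendix B, and write $v_i=v_\mu(x_i)=\sum_jW_{ij}(p_j+e_{ij}/h)$.

**Step 1: confinement.** In this step, the constants do not depend on $C_*$. Let $m_i=\sum_jW_{ij}$. Then $1/n\le W_{ii}\le m_i\lesssim1$, and $W_{ij}\le\exp(-r_{ij}/h)$. Splitting the sum at $r_{ij}=4h\log n$, and using $\log n\le h^{-2}$, we get

$$\sum_jW_{ij}r_{ij}\le4m_ih\log n+h/n\le5m_i/h.$$

Since $s$ is Lipschitz and $|g|\le1/h$, it follows that

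$$v_i=m_i\big(s_i+O(1/h)\big).$$

Fix $C_*$ large enough that $|x_i|\ge R/2$ implies $x_i\cdot v_i\le-\frac\kappa4m_i|x_i|^2$ and $|v_i|\lesssim m_i|x_i|$. For small $\gamma$, such a particle satisfies $|x_i+\gamma v_i|\le|x_i|$. A particle with $|x_i|<R/2$ moves by $O(\gamma R)$, which is less than $R/2$. Hence $\Phi(\Omega)\subset B_R^n$.

Only $O(h^{-2d})$ cubes of a partition of side $h$ meet $B_R$. Lemma A.1 and Assumption 2 therefore give

$$\sum_iM_{ii}=\eta(0)\int\frac{d\mu}\rho\lesssim h^{-2d}\le nh^4.\tag{21}$$

**Step 2: the derivative of the velocity.** The map $X\mapsto(v_i)_i$ is smooth on $\Omega$. A dot denotes its derivative in a direction $\xi=(\xi_i)_i$. Let $\Pi_{ij}$ be the orthogonal projection onto $e_{ij}^\perp$, and put

$$\ell_{ij}=-\frac{e_{ij}\cdot(\xi_i-\xi_j)}h,\qquad\ell_i=\sum_mM_{im}\ell_{im}.$$

These are the derivatives of $\log\eta(x_i-x_j)$ and $\log\rho_i$. Consequently,

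$$\dot W_{ij}=W_{ij}\big(\ell_{ij}-\tfrac12\ell_i-\tfrac12\ell_j\big),\qquad\dot e_{ij}=\frac{\Pi_{ij}(\xi_i-\xi_j)}{r_{ij}}\quad(i\ne j),\qquad\dot e_{ii}=0,$$

$$\dot p_j=\nabla s(x_j)\xi_j+\frac1{2h}\sum_mM_{jm}\big((\ell_{jm}-\ell_j)e_{jm}+\dot e_{jm}\big).$$

We write $\dot v=S\xi+N\xi$, where

$$(S\xi)_i=\sum_{j\ne i}\frac{W_{ij}}{hr_{ij}}\Pi_{ij}(\xi_i-\xi_j),$$

$$(N\xi)_i=\sum_jW_{ij}\big(\ell_{ij}-\tfrac12\ell_i\big)\Big(p_j+\frac{e_{ij}}h\Big)+\mathcal R_i,\qquad\mathcal R_i=\sum_jW_{ij}\Big[\dot p_j-\frac{\ell_j}2\Big(p_j+\frac{e_{ij}}h\Big)\Big].$$

The matrix $S$ is symmetric and positive semidefinite, because its quadratic form is $\frac12\sum_{i\ne j}\frac{W_{ij}}{hr_{ij}}|\Pi_{ij}(\xi_i-\xi_j)|^2$.

The remainder $\mathcal R_i$ contains one apparently singular sum, namely $\sum_{j,m}c_{jm}\dot e_{jm}$ with $c_{jm}=W_{ij}M_{jm}$. Its singularity cancels. Indeed, $\dot e_{mj}=-\dot e_{jm}$, and

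$$\frac{c_{jm}}{c_{mj}}=\frac{\eta(x_i-x_j)\,\rho_j^{-3/2}}{\eta(x_i-x_m)\,\rho_m^{-3/2}}.$$

The logarithm of this ratio is at most $5r_{jm}/(2h)$ in absolute value. So $|c_{jm}-c_{mj}|\le\frac{5r_{jm}}{2h}(c_{jm}+c_{mj})$, and

$$\Big|\sum_{j,m}c_{jm}\dot e_{jm}\Big|=\frac12\Big|\sum_{j,m}(c_{jm}-c_{mj})\dot e_{jm}\Big|\le\frac5{2h}\sum_{j,m}c_{jm}|\xi_j-\xi_m|.$$

Let $z=(|\xi_i|)_i\in\mathbb R^n$. The other terms are bounded directly, using $|\ell_{ij}|\le(z_i+z_j)/h$ and $|p_j|\lesssim1/h$. We obtain

$$|\mathcal R_i|\lesssim h^{-2}(Wz+WMz)_i,\qquad|(N\xi)_i|\lesssim h^{-2}(z+Mz+Wz+WMz)_i.\tag{22}$$

By the Schur test, $M$ and $W$ have operator norms $O(1)$. Hence $\|N\|_{\rm op}\lesssim h^{-2}$.

**Step 3: injectivity.** For small $h$, the symmetric part of $\nabla\Phi=I+\gamma(S+N)$ is at least $I/2$. So $\Phi$ is a local diffeomorphism, and

$$(\Phi(X)-\Phi(Y))\cdot(X-Y)\ge\tfrac12|X-Y|^2$$

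whenever the segment $[X,Y]$ lies in $\Omega$. The set $\Omega$ is a convex open set with finitely many subspaces of codimension $d\ge2$ removed. Such pairs $(X,Y)$ are therefore dense in $\Omega^2$. By continuity, the inequality holds for all pairs, and $\Phi$ is injective.

**Step 4: the trace.** Let $S'$ be $S$ with $1/r_{ij}$ replaced by $\vartheta(r_{ij})$. Then

$$0\preceq S'\preceq S,\qquad\|S'\|_{\rm op}\lesssim h^{-4},\qquad\operatorname{tr}S'=\frac{d-1}h\sum_{i\ne j}W_{ij}\vartheta(r_{ij})\lesssim nh^{-2}E.$$

To compute $\operatorname{tr}N$, take $\xi$ supported at a single index $i$. Then $\ell_{ij}=-e_{ij}\cdot\xi_i/h$ and $\ell_i=g_i\cdot\xi_i$. By (22), the total contribution of the remainders to the trace is bounded in absolute value by

$$Ch^{-2}\sum_i\Big(W_{ii}+\sum_jW_{ij}M_{ji}\Big)\lesssim h^{-2}\sum_jM_{jj},$$

where we used $W_{ii}=M_{ii}$ and $M_{ji}\le M_{jj}$. Since $p_i=s_i-g_i/2$, it follows that

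$$\operatorname{tr}N+\sum_is_i\cdot v_i=\sum_{i,j}W_{ij}\Big(p_i-\frac{e_{ij}}h\Big)\cdot\Big(p_j+\frac{e_{ij}}h\Big)+O\Big(h^{-2}\sum_jM_{jj}\Big).$$

For $i\ne j$, the scalar product equals $G_\mu(x_i,x_j)$. The diagonal terms, both here and in $nQ$, are $O(h^{-4}\sum_jM_{jj})$. By (21),

$$\operatorname{tr}(S'+N)+\sum_is_i\cdot v_i=nQ+O(n).\tag{23}$$

**Step 5: the determinant.** If a real matrix has a positive definite symmetric part, its determinant is at least the determinant of that part. This is the Ostrowski–Taussky inequality, which follows from $\det(I+K)\ge1$ for skew-symmetric $K$. Let $H=S'+\frac12(N+N^\top)$. Since $S'\preceq S$ and $\gamma\|H\|_{\rm op}\lesssim h^2$, we get

$$\log\det\nabla\Phi\ge\log\det(I+\gamma H)\ge\gamma\operatorname{tr}H-\gamma^2\operatorname{tr}(H^2).$$

Moreover,

$$\operatorname{tr}(H^2)\le2\|S'\|_{\rm op}\operatorname{tr}S'+2nd\|N\|_{\rm op}^2\lesssim nh^{-6}(1+E).$$

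Since $U$ has a bounded Hessian and $|v_i|\lesssim1/h$,

$$\log\frac{\pi^{\otimes n}(\Phi(X))}{\pi^{\otimes n}(X)}\ge\gamma\sum_is_i\cdot v_i-Cn\gamma^2h^{-2}.$$

We combine these bounds with (23), (17) and $\gamma\le h^6$. For $h_0$ small enough,

$$\log\mathcal J(X)\ge n\gamma\big(Q-C-Ch^2\bar Q\big)\ge n\gamma\big(\tfrac12\bar Q-C_3\Lambda\big).\qquad\square$$
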